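\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The $q$ Logarithmic Sobolev Inequality for long range chains of Heisenberg groups, up to inverse square decay.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spins in the Heisenberg group on the lattice $\Z$, with pair interactions of infinite range and arbitrary sign. Suppose that the one site measure has a locally bounded phase and satisfies a $q$ Log-Sobolev inequality, $1<q\le2$. Suppose also that the potential and the $q$-th power of its gradient are dominated by one site functions with all exponential moments. If the tail sums of the couplings are $o(1/n)$, we prove that at every temperature there is exactly one tempered Gibbs measure, and that it satisfies the $q$ Log-Sobolev inequality. One sufficiently large exponential moment and a sufficiently small inverse square tail are in fact enough. Examples show that the conclusion can fail for a large inverse square tail, and when only a small exponential moment is finite.
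\end{abstract}

\section{Introduction}
Papageorgiou \cite[Theorem 2.2]{Pa} considered chains of spins in the Heisenberg group whose boundary free one site measure satisfies the $q$ Logarithmic Sobolev inequality (LSq). His theorem concerns nearest neighbour potentials with $|\nabla V|^q\le aV+b$ and sufficiently small couplings. It states that the Gibbs measure satisfies (LSq) if and only if its marginals on five consecutive sites do. The latter condition is called (C1) there.

We prove (LSq) without (C1) for interactions of infinite range, down to the inverse square decay at which phase transitions begin. When the interaction grows more slowly than the phase and the decay is faster than inverse square, the couplings may have any size. This section fixes the setting and reviews the related results.

\subsection{(LSq) on the Heisenberg group.}
Let $\Hh$ be $\mathbb R^3$ with the product $(a,b,c)(a',b',c')=(a+a',b+b',c+c'+\frac12(ab'-ba'))$ and identity $\mathbf 0$. Its sub-gradient is $\nabla=(\partial_a-\frac b2\partial_c,\partial_b+\frac a2\partial_c)$, and Lebesgue measure is invariant under left and right translations. We write $d(x,y)$ for the Carnot-Carath\'eodory distance and $d(x)=d(x,\mathbf 0)$. The word Lipschitz refers to this distance, and bounds on gradients are meant almost everywhere.

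Fix $q\in(1,2]$ and let $p=q/(q-1)$. Put $\Ent_Ph=P(h\log h)-Ph\log Ph$. A probability measure $P$ on a product of copies of $\Hh$ satisfies (LSq) with constant $c$ if
\begin{equation}\label{LS}
\Ent_P|f|^q\le c\sum_iP|\nabla_if|^q
\end{equation}
for all bounded smooth $f$ with bounded gradient that depend on finitely many variables. If the finite dimensional marginals of $P$ have densities, mollification and cut-off extend \eqref{LS} to locally Lipschitz $f$ with $f,|\nabla_if|\in L^q(P)$. Hebisch and Zegarlinski \cite{HZ} proved (LSq) for the probability measure proportional to $e^{-d^p}dx$.

We use three standard facts. By the Herbst argument \cite{BL,BZ}, \eqref{LS} and $\sum_i|\nabla_iF|^q\le n$ imply
\begin{equation}\label{herbst}
P(|F-PF|>t)\le2\exp(-c't^p/n^{p-1}),\qquad c'=c'(c,q)>0.
\end{equation}
For $h\ge0$ we have the entropic inequality
\begin{equation}\label{entropic}
P(uh)\le\Ent_Ph+Ph\cdot\log Pe^u .
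\end{equation}
Finally, for the balls $D_R=\{d\le R\}$, integration along geodesics gives (see \cite{VSC})
\begin{equation}\label{ball}
\int_{D_R}\int_{D_R}|f(x)-f(y)|^q\,dx\,dy\le C_R\int_{D_{3R}}|\nabla f|^q\,dx .
\end{equation}

\subsection{Infinite dimensional setting.}
\textit{\textbf{Earlier work.}} For Heisenberg spins, Inglis and Papageorgiou \cite{IP1,IP2} and Papageorgiou \cite{Pa1} start from a one site inequality that is uniform in the boundary conditions. Konstantopoulos and Papageorgiou \cite{KP} start from the boundary free measure. They treat $q=2$ on $\Z^d$, for potentials whose gradient is parallel to $\nabla d$. Bou Dagher, Qiu, Zegarlinski and Zhang \cite{BQZZ} derive the $q$ Spectral Gap inequality from weak U-bounds. All these papers deal with weak interactions of finite range.

For real spins on $\Z$ and $q=2$, Zegarlinski \cite{Z} obtained the inequality at all temperatures for interactions of finite range. Menz and Nittka \cite{MN} extended this to diagonally dominant quadratic interactions of order $|i-j|^{-2-\alpha}$, $\alpha>0$; see also \cite{HM}. For the Ising chain with polynomial decay there is a Poincar\'e inequality in \cite{CCR}. For Ising and $\varphi^4$ ferromagnets the Log-Sobolev constant is controlled by the susceptibility \cite{BD}.

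Uniqueness of the Gibbs measure in one dimension goes back to Ruelle \cite{Ru} and Dobrushin \cite{Do}. For bounded spins Berbee \cite{Be} carried it to models close to the inverse square Ising model, which itself has a phase transition \cite{FS}. We know of no earlier proof of (LSq) for Heisenberg spins with interactions of infinite range.

\medskip
\noindent\textit{The local specification.} The configuration space is $\Hh^{\Z}$. We are given a probability measure $\mu=e^{-\phi}dx$ on $\Hh$ and, for each unordered pair of distinct sites, a locally Lipschitz function $V_{ij}$ of $(x_i,x_j)$. For finite $B\subset\Z$ put
$$H^B=\sum_{\{i,j\}\cap B\ne\emptyset}V_{ij},\qquad \E^{B,\omega}(dx_B)=\frac{e^{-H^B(x_B\circ\omega_{B^c})}}{Z^{B,\omega}}\prod_{i\in B}\mu(dx_i).$$
We usually omit $\omega$ and regard $\E^B$ as an operator on functions of the configuration.

\medskip
\noindent\textit{The Gibbs measure.} A probability measure $\nu$ is Gibbs if $\nu\E^B=\nu$ for all finite $B$. Given the weight $w$ of the next section, $\nu$ is \emph{tempered} if $\sup_i\nu\,w(x_i)<\infty$. For such a measure the kernels $\E^B$ are defined almost everywhere. We denote by $\nu_\Lambda$ the measure $\E^{\Lambda,\omega}$ with $\omega\equiv\mathbf 0$.

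\section{Main results.}
We write $w_i=w(x_i)$ and make the following assumptions.

\medskip
\noindent\textbf{(H1)}: The phase $\phi$ is locally bounded, and $\mu$ satisfies (LSq) with constant $c$.

\medskip
\noindent\textbf{(G)}: There is a continuous $w:\Hh\to[1,\infty)$, tending to infinity with $d$, such that $\mu e^{\lambda w}<\infty$ for $\lambda=5+600c$. There are numbers $J_{ij}=J_{ji}\ge0$, with $J_{ii}=0$ and $\sum_jJ_{ij}\le1$, such that
$$|V_{ij}|\le J_{ij}(w_i+w_j),\qquad|\nabla_iV_{ij}|\le J_{ij}(w_i+w_j)^{1/q}.$$

\medskip
The condition $\sum_jJ_{ij}\le1$ is a normalisation, since the strength of the interaction can be put into $w$. The decay of the couplings is measured by
$$\tau(n)=\sup_i\sum_{j:|i-j|\ge n}J_{ij},\qquad\kappa=\limsup_{n\to\infty}n\,\tau(n).$$

\begin{theorem}\label{main}
Assume (H1) and (G). There is $\kappa_0>0$, depending only on $q$, $\mu$ and $w$, such that the following holds if $\kappa<\kappa_0$. The measures $\nu_\Lambda$ satisfy (LSq) with a constant $\mathfrak C$ independent of the finite set $\Lambda$. There is exactly one tempered Gibbs measure $\nu$, and
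$$\nu\Big(|f|^q\log\frac{|f|^q}{\nu|f|^q}\Big)\le\mathfrak C\sum_{i\in\Z}\nu|\nabla_if|^q .$$
\end{theorem}

\begin{corollary}[All temperatures]\label{all}
Assume (H1). Let $V_{ij}=\beta_{ij}V(x_i,x_j)$ for $i<j$, where $V$ is locally Lipschitz and $\beta_{ij}=\beta_{ji}$ are real numbers with
$$\sup_i\sum_j|\beta_{ij}|<\infty,\qquad\sup_i\sum_{j:|i-j|\ge n}|\beta_{ij}|=o(1/n).$$
Suppose that $|V|+|\nabla_xV|^q+|\nabla_yV|^q\le u(x)+u(y)$, where $u\ge0$ is continuous and $\mu e^{tu}<\infty$ for all $t$. Then there is exactly one Gibbs measure with $\sup_i\nu(d(x_i)+u(x_i))<\infty$, and it satisfies (LSq).
\end{corollary}
\begin{proof}
Let $S=1+\sup_i\sum_j|\beta_{ij}|$, $J_{ij}=|\beta_{ij}|/S$ and $w=1+d+S^qu$. By \eqref{herbst}, $d$ has all exponential moments. Hence (G) holds, and $\kappa=0$.
\end{proof}

For example, take $\phi=d^p+\mathrm{const}$ and $V=d(x,y)^s$ or $V=|d(x)\pm d(y)|^s$ with $1\le s<p$. The corollary applies to
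$$\beta_{ij}=\pm\frac{\beta}{|i-j|^2\log(1+|i-j|)}$$
for every $\beta$ and every choice of signs. These couplings do not even satisfy Ruelle's condition $\sum_j|i-j|\,|\beta_{ij}|<\infty$.

The theorem also contains the case (H1) of \cite[Theorem 2.2]{Pa}.

\begin{corollary}\label{old}
Assume (H1). Let $V_{i,i+1}=\beta_iV(x_i,x_{i+1})$ be the only interactions, where $V\ge0$ is locally Lipschitz and $|\nabla_xV|^q,|\nabla_yV|^q\le aV+b$ with $a,b>0$. If $\sup_i|\beta_i|$ is small enough, there is exactly one Gibbs measure with $\sup_i\nu\,d(x_i)^p<\infty$, and it satisfies (LSq). In particular (C1) holds.
\end{corollary}
\begin{proof}
The function $(V+b/a)^{1/p}$ has bounded gradient. Hence $V$, $|\nabla_xV|^q$ and $|\nabla_yV|^q$ are at most $C(1+d(x)^p+d(y)^p)$. By \eqref{herbst}, $w=1+\epsilon d^p$ satisfies $\mu e^{\lambda w}<\infty$ for small $\epsilon$. Then (G) holds with $J_{i,i\pm1}=1/2$ when the $\beta_i$ are small.
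\end{proof}

The restrictions on decay and on growth are both needed.

\begin{theorem}\label{sharp}
Let $\phi=d^p+\mathrm{const}$.

(i) Let $\sigma(x)$ be the sine of the first coordinate of $x$, and let $V_{ij}=-\beta|i-j|^{-2}\sigma(x_i)\sigma(x_j)$. For small $\beta>0$ Theorem \ref{main} applies. For large $\beta$, (G) still holds, but no Gibbs measure satisfies (LSq).

(ii) There is a nearest neighbour potential $V\ge0$, with $|\nabla_xV|^q,|\nabla_yV|^q\le aV+b$, whose Gibbs measure at coupling $1$ does not satisfy (LSq). Hence the exponent $\lambda$ in (G) cannot be replaced by an arbitrary positive number.
\end{theorem}

\begin{Remark}
The geometry enters the proof of Theorem \ref{main} only through the rules of differentiation, mollification and \eqref{ball}. The theorem therefore holds on every Carnot group, including $\mathbb R^N$. For the double well $\phi=x^4-bx^2+\mathrm{const}$ on $\mathbb R$ and $V=xy$, it lowers the decay $|i-j|^{-2-\alpha}$ of \cite{MN} to $o(|i-j|^{-2})$. Unlike \cite{MN}, we do not claim constants that are uniform over all boundary conditions. We also do not treat the alternative hypothesis (H2) of \cite{Pa}.
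\end{Remark}

We now state the three propositions on which Theorem \ref{main} rests. In Propositions \ref{block} and \ref{sweep}, and in Sections \ref{s3}--\ref{s5}, a finite set $\Lambda$ is fixed and $\nu=\nu_\Lambda$. The spins outside $\Lambda$ are frozen at $\mathbf 0$. Equivalently, their one site measure is $\delta_{\mathbf 0}$, so that $\E^B=\E^{B\cap\Lambda}$. We write $\|\cdot\|$ for the norm of $L^q(\nu)$, and
$$\I_j(f)=\nu|\nabla_jf|^q,\qquad\I(f)=\sum_j\I_j(f),\qquad\cH_B(f)=\nu\Ent_{\E^B}|f|^q,$$
$$f_B=f-\E^Bf,\qquad T_Bf=(\E^Bf^q)^{1/q}\quad(f>0).$$
Here $\I_j=0$ for $j\notin\Lambda$.

Let $\cA$ be the class of bounded locally Lipschitz functions on $\Hh^\Lambda$ with $\sum_i|\nabla_if|^q\le C_f\sum_{i\in\Lambda}w_i$. Let $\cA_+$ consist of those with $\inf f>0$. For $j\in\Lambda\setminus B$, (G) justifies differentiation under the integral sign:
\begin{equation}\label{diff}
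\nabla_j\E^Bf=\E^B\nabla_jf-\E^B(f_B\nabla_jH^B).
\end{equation}
With Lemma \ref{moments} below, this shows that $\E^B$ preserves $\cA$ and $T_B$ preserves $\cA_+$.

Constants $C$ may depend on $q,\mu,w$ and the function $\tau$. They never depend on $\Lambda$ or $f$, and they depend on lengths of intervals only when this is indicated. In the propositions we assume (H1), (G) and that $\kappa_0$ is small enough.

\begin{proposition}\label{block}
Let $\gamma=(q-1)/4$. For every interval $B$ of $n$ sites and every $f\in\cA$,
$$\sum_{z\in\Z}\big(\cH_{B+z}(f)+\|f_{B+z}\|^q\big)\le Cn^{1+\gamma}\,\I(f).$$
\end{proposition}

\begin{proposition}\label{sweep}
There is an integer $\ell$, independent of $\Lambda$, such that for $B_k=(-k\ell,k\ell]$ and all $f\in\cA_+$,
$$\sum_{z\in\Z}\sum_{k=1}^\ell\big(\I(T_{B_k+z}f)-\I(f)\big)\le-\tfrac12\ell^3\,\I(f).$$
\end{proposition}

\begin{proposition}\label{infinite}
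As $\Lambda\uparrow\Z$, the measures $\nu_\Lambda$ converge weakly to a tempered Gibbs measure, and there is no other tempered Gibbs measure.
\end{proposition}

\noindent\textit{\textbf{Proof of Theorem \ref{main}.}}
Let $C_\Lambda$ be the best (LSq) constant of $\nu_\Lambda$ on $\cA_+$. It is finite, by Proposition \ref{block} for an interval containing $\Lambda$. For every $B$ and $f\in\cA_+$,
$$\Ent_\nu f^q=\cH_B(f)+\Ent_\nu(T_Bf)^q\le\cH_B(f)+C_\Lambda\I(T_Bf).$$
Sum this over the $N$ intervals $B_k+z$, $1\le k\le\ell$, that meet $\Lambda$. The other intervals contribute nothing in Proposition \ref{sweep}. The two propositions give
$$N\Ent_\nu f^q\le\big[C_\ell+C_\Lambda(N-\ell^3/2)\big]\I(f).$$
Optimising over $f$ yields $C_\Lambda\le2C_\ell/\ell^3=:\mathfrak C$.

For a general test function $f$, apply this to $|f|+\epsilon$ and let $\epsilon\to0$. By Proposition \ref{infinite} the inequality passes to the Gibbs measure.\qed

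\medskip
The idea of contracting $\I$ by conditional expectations is the sweeping out method of Stroock and Zegarlinski \cite{SZ,Z}; averaging over blocks appears in \cite{LY,Ma}. Here the interaction across the boundary of a block may diverge with its length, and the conditional measures are not assumed to satisfy any uniform inequality. We therefore first allow the loss $n^\gamma$ in Proposition \ref{block}. We then remove it by averaging over the length of the block as well as its position.

\section{$q$ Poincar\'e type inequality.}\label{s3}
Put $\bar w_i=\sum_jJ_{ij}w_j$ and $G=\sum_{k\ge0}(J/2)^k$. The matrix $G$ is symmetric, with row sums at most $2$. A bounded sequence $u$ with $u\le v+\frac12Ju$, $v\ge0$, satisfies $u\le Gv$. For an interval $B$ of $n$ sites define
$$R_B=\sum_{i\in B,\,j\notin B}J_{ij}w_j,\qquad W_B=\sum_{i\in B}w_i+R_B,\qquad Y_B=\sum_{i\in B,\,j\notin B}J_{ij}(w_i+w_j).$$
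By (G) and Jensen's inequality,
\begin{equation}\label{Hbounds}
|H^B|\le W_B,\qquad|\nabla_jH^B|^q\le w_j+\bar w_j .
\end{equation}
Write $W_B=\sum_ir^B_iw_i$ and $Y_B=\sum_it^B_iw_i$. Let $s(n)=\sum_{k\le n}\tau(k)$, so that $s(n)\le C\log(n+1)$. Then
\begin{equation}\label{mass}
\sum_ir_i^B\le2n,\qquad t^B_i\le1,\qquad\sum_it_i^B\le4s(n).
\end{equation}
For a sequence $t\ge0$ put $\I(t;f)=\sum_{i,j}t_iG_{ij}\I_j(f)$. Each site lies in $n$ translates of $B$, and $2\min(|i-j|,n)$ translates contain exactly one of $i,j$. Hence $\sum_zr_i^{B+z}\le2n$ and $\sum_zt_i^{B+z}\le2s(n)$, and so
\begin{equation}\label{translates}
\sum_z\I(r^{B+z};f)\le4n\,\I(f),\qquad\sum_z\I(t^{B+z};f)\le4s(n)\,\I(f).
\end{equation}
We also note that $\|f_B\|\le2\|f_{B'}\|$ and $\cH_B(f)\le\cH_{B'}(f)$ for $B\subset B'$.

In the next two lemmata, $M\ge2$ is a constant that depends only on $q$, $\mu$ and $w$. The first holds with or without frozen spins.

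\begin{lemma}\label{moments}
For $t\ge0$,
$$\E^B\sum_{i\in B}t_iw_i\le M\sum_{i\in B}t_i+\big(\max_{i\in B}t_i\big)R_B .$$
Moreover $Pw_i\le M$ if $P$ is $\nu_\Lambda$ or a tempered Gibbs measure.
\end{lemma}
\begin{proof}
Let $\pi=\E^{\{i\}}$ and $H=H^{\{i\}}$, so that $|H|\le w_i+\bar w_i$. Write $\KL$ for relative entropy. By Jensen's inequality,
$$\KL(\pi|\mu)\le-\pi H+\mu H\le\pi w_i+\mu w+2\bar w_i .$$
By \eqref{entropic}, $\lambda\pi w_i\le\KL(\pi|\mu)+\log\mu e^{\lambda w}$. Since $\lambda\ge5$, we get $\E^{\{i\}}w_i\le M_0+\frac12\bar w_i$ for a constant $M_0$. We take $M_0\ge w(\mathbf 0)$, so that this also holds at frozen sites. Integrating against $P$ gives $\sup_iPw_i\le2M_0$.

The numbers $u_i=\E^Bw_i$, $i\in B$, are finite by \eqref{Hbounds}. They satisfy $u_i\le M_0+\frac12\sum_{j\in B}J_{ij}u_j+\frac12b_i$, where $b_i=\mathbf 1_B(i)\sum_{j\notin B}J_{ij}w_j$. Hence $u\le2M_0+\frac12Gb$ on $B$. Multiply by $t_i$ and sum.
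\end{proof}

The next lemma is a weak U-bound, in the spirit of \cite{HZ,BQZZ}. Its derivation from (LSq) follows the perturbation argument of \cite{AS}.

\begin{lemma}\label{U}
Let $\delta=1/299$, $t\ge0$ and $f\in\cA$. Then, for every finite $B$,
\begin{align}
\sum_it_i\,\nu(w_i|f|^q)&\le\delta\,\I(t;f)+M\sum_it_i\,\|f\|^q,\label{Ua}\\
\sum_it_i\,\nu(w_i|f_B|^q)&\le\I(t;f)+M\sum_it_i\,\|f_B\|^q.\label{Ub}
\end{align}
\end{lemma}
\begin{proof}
Let $g\in\cA$ and $i\in\Lambda$. Apply (H1), in the variable $x_i$, to $\tilde g=g\,(e^{-H^{\{i\}}}/Z^{\{i\}})^{1/q}$. By \eqref{Hbounds},
\begin{equation}\label{tilt}
\Ent_\mu|\tilde g|^q\le2c\,\E^{\{i\}}|\nabla_ig|^q+2c\,\E^{\{i\}}\big((w_i+\bar w_i)|g|^q\big).
\end{equation}
By \eqref{entropic},
$$\lambda\E^{\{i\}}(w_i|g|^q)\le\Ent_\mu|\tilde g|^q+\log\mu e^{\lambda w}\cdot\E^{\{i\}}|g|^q .$$
Since $2c/(\lambda-2c)\le\delta$, the bounded sequence $u_i=\nu(w_i|g|^q)$ satisfies
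\begin{equation}\label{urec}
u_i\le\delta\,\I_i(g)+\delta(Ju)_i+M_1\|g\|^q .
\end{equation}
If $M_1\ge w(\mathbf 0)$, this also holds for $i\notin\Lambda$. Taking $g=f$ gives \eqref{Ua}.

For $g=f_B$, \eqref{diff} and \eqref{Hbounds} give $\I_i(g)\le8\I_i(f)+2u_i+2(Ju)_i$. Inserting this in \eqref{urec}, we obtain $u_i\le\I_i(f)+\frac12(Ju)_i+2M_1\|g\|^q$. This gives \eqref{Ub}.
\end{proof}

Put $\mathcal V_n(f)=\sum_z\|f_{(z,z+n]}\|^q$. Let $a_n$ be the least constant such that $\mathcal V_n(f)\le a_nn\,\I(f)$ for all $\Lambda$ and all $f\in\cA$.

\begin{lemma}\label{fixed}
Every $a_n$ is finite.
\end{lemma}
\begin{proof}
Let $|B|=n$ and $W=W_B$. Fix the spins outside $B$ and take two independent samples $x,x'$ of $\E^B$. Then $\E^B|f_B|^q$ is at most the mean of $|f(x)-f(x')|^q$.

If $W(x),W(x')\le T$, all the spins in $B$ lie in a ball $D_R$ with $R=R(T)$, and $R_B\le T$. By \eqref{Hbounds} and the local boundedness of $\phi$, the density of $\E^B$ on $D_{3R}^{B\cap\Lambda}$ then lies between two positive constants depending on $n$ and $T$. Change one spin at a time and use \eqref{ball}. This shows that the event contributes at most $C_{n,T}\sum_{i\in B}\E^B|\nabla_if|^q$.

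The indicator of the complementary event is at most $(W(x)+W(x'))/T$. Lemma \ref{moments} and $w\ge1$ give $\E^BW\le MW$ pointwise. So that event contributes at most $4(M+1)T^{-1}\E^B(W|f_B|^q)$. By \eqref{Ub},
$$\|f_B\|^q\le C_{n,T}\sum_{i\in B}\I_i(f)+\frac{4(M+1)}T\big(\I(r^B;f)+2nM\|f_B\|^q\big).$$
Take $T=16nM(M+1)$, sum over translates and use \eqref{translates}.
\end{proof}

To bound the growth of $a_n$ we need mixing. We obtain it by exchanging parts of two independent configurations, as in \cite{vB}, along bonds of Edwards-Sokal type \cite{ES}.

Let $\Delta'$ be a finite interval and $\Delta'\subset D\subset\Z$. Let $P,P'$ be probability measures, invariant under $\E^{\Delta'}$, which outside $D$ are concentrated on one and the same configuration. Sample $x\sim P$ and $x'\sim P'$ independently, and put
$$v_i=w(x_i)+w(x_i'),\qquad U_{ij}=V_{ij}(x)+V_{ij}(x'),\qquad K_{ij}=J_{ij}(v_i+v_j)\ge|U_{ij}|.$$
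Given $(x,x')$, declare each bond $\{i,j\}\subset D$ \emph{closed} with probability $e^{U_{ij}-K_{ij}}\ge e^{-2K_{ij}}$, independently, and \emph{open} otherwise. An interval $Q$ is \emph{isolated} if all bonds between $Q$ and $D\setminus Q$ are closed.

\begin{lemma}\label{swap}
Let $X\subset\Delta'$. For every event $F$ depending on the spins in $X$, $|P(F)-P'(F)|$ is at most the probability that there is no isolated interval $Q$ with $X\subset Q\subset\Delta'$.
\end{lemma}
\begin{proof}
Condition on $x$ and $x'$ outside $\Delta'$, and consider only bonds that meet $\Delta'$. Finitely many of them are open, because their $K_{ij}$ are summable. With respect to the one site measures, the joint density of $x_{\Delta'}$, $x'_{\Delta'}$ and these bonds is proportional to
$$\prod_{\text{closed}}e^{-K_{ij}}\prod_{\text{open}}\big(e^{-U_{ij}}-e^{-K_{ij}}\big)\prod_{i\in\Delta',\,j\notin D}e^{-U_{ij}}.$$
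Exchange $x_Q$ and $x'_Q$. No $K_{ij}$ changes. Nor does $U_{ij}$ change if $Q$ contains both or neither of $i,j$, or if $j\notin D$, since then $x_j=x_j'$. So the density is unchanged when $Q$ is isolated.

On the event that a suitable $Q$ exists, choose one by a rule that depends only on the bonds. The exchange is then a measure preserving involution of this event, and it interchanges $x_X$ and $x_X'$.
\end{proof}

A site $k$ of an interval $\Delta$ is a \emph{cut point} of $\Delta$ if all bonds $\{i,j\}\subset\Delta$ with $i\le k<j$ are closed. Inverse square decay enters through the next lemma. Its proof adapts the second moment method for random coverings \cite{Ka} to inhomogeneous weights; compare \cite{AN}.

\begin{lemma}\label{cut}
Given $A\ge1$ and $\epsilon>0$, there is $\kappa_1(A,\epsilon)>0$ such that the following holds when $\kappa<\kappa_1$ and $L$ is large enough. Let $|\Delta|\le AL$, and let $v_i\ge0$ satisfy $\sum_{i\in\Delta}v_i\le AL$. Let the bonds in $\Delta$ be closed independently, with probabilities at least $e^{-2J_{ij}(v_i+v_j)}$. Then any given $L$ consecutive sites of $\Delta$ contain a cut point with probability at least $1-\epsilon$.
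\end{lemma}
\begin{proof}
Extend $v$ by zero. Call $k$ regular if $\sum_{|i-k|\le r}v_i\le4A(2r+1)$ for all $r\ge0$. The irregular sites are covered, with multiplicity at most two, by intervals on which $v$ has mean greater than $4A$. Hence there are at most $L/2$ of them. So the set $\mathcal R$ of regular sites among the given $L$ sites has at least $L/2$ elements.

For $k\le l$ in $\mathcal R$ and $m=l-k$, let $S_{kl}$ be the sum of $2J_{ij}(v_i+v_j)$ over $i\le k$ and $j>l$ in $\Delta$. Since $\tau$ is non-increasing, summation by parts gives
$$S_{kl}\le2\sum_{r\ge0}\tau(m+1+r)v_{k-r}+2\sum_{r\ge1}\tau(m+r)v_{l+r}\le40A\sum_{m<n\le AL}\tau(n).$$
Choose $n_0\ge1$ with $\tau(n)\le\kappa_1/n$ for $n\ge n_0$, and put $\theta=40A\kappa_1<1$. Then
$$e^{S_{kl}}\le(AL/m)^\theta\quad(m\ge n_0),\qquad e^{S_{kl}}\le e^{40An_0}(AL)^\theta\quad(m<n_0).$$

Let $C_k$ be the event that $k$ is a cut point, and let $N=\sum_{k\in\mathcal R}\mathbf 1_{C_k}/\mathbb P(C_k)$. Its mean is $|\mathcal R|$. By independence, $\mathbb P(C_k\cap C_l)\le e^{S_{kl}}\mathbb P(C_k)\mathbb P(C_l)$. Chebyshev's inequality gives
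\begin{align*}
\mathbb P(N=0)&\le\frac8L\Big(n_0e^{40An_0}(AL)^\theta+\sum_{m=1}^L\big((AL/m)^\theta-1\big)\Big)\\
&\le O(L^{\theta-1})+8\Big(\frac{A^\theta}{1-\theta}-1\Big).
\end{align*}
Take $\kappa_1$ small and then $L$ large.
\end{proof}

\begin{lemma}\label{two}
Given $A\ge3$ and $\epsilon>0$, there is $\kappa_2=\kappa_2(A,\epsilon,M,q)>0$ such that the following holds when $\kappa<\kappa_2$ and $L$ is large enough. Let $\Delta=(a,b]$ with $3L\le|\Delta|\le AL$, and put $\Delta'=(a,b-L]$ and $B=(b-2L,b]$. Then, for $f\in\cA$,
$$\|\E^{\Delta'}f-\E^\Delta f\|^q\le2\|f_B\|^q+\epsilon\|f_\Delta\|^q+|\Delta|^{-1}\I(r^\Delta;f).$$
\end{lemma}
\begin{proof}
Let $X=\Delta\setminus B$. Let $\eta(\omega)$ be the supremum of $|\E^{\Delta',\omega}(F)-\E^{\Delta,\omega}(F)|$ over events $F$ depending on the spins in $X$. It does not depend on $\omega_{\Delta'}$.

Apply Lemma \ref{swap} to these two measures, with $D=\Delta$. A cut point $k\in(b-2L,b-L]$ makes $(a,k]$ isolated. By Lemma \ref{moments}, the mean of $\sum_{i\in\Delta}v_i$ is at most $2MW_\Delta(\omega)$.

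Fix $\epsilon_0\in(0,1)$ and put $A'=4MA/\epsilon_0$. Markov's inequality and Lemma \ref{cut}, with parameters $A'$ and $\epsilon_0/2$, give
\begin{equation}\label{eta}
\eta\le\frac{\epsilon_0}2+\frac{2MW_\Delta}{A'L}\le\epsilon_0\frac{W_\Delta}{|\Delta|}.
\end{equation}

Put $g=\E^{\Delta'}f-\E^\Delta f$ and $\psi=\E^Bf_\Delta$. Inside $\Delta$, the function $\psi$ depends only on the spins in $X$, and $\E^\Delta\psi=0$. We have $g=\E^{\Delta'}f_B+\E^{\Delta'}\psi$. By H\"older's inequality,
$$|\E^{\Delta'}\psi|^q=|\E^{\Delta'}\psi-\E^\Delta\psi|^q\le(2\eta)^{q-1}\big(\E^{\Delta'}|\psi|^q+\E^\Delta|\psi|^q\big).$$
Therefore
$$\nu\big(|g|^q;\eta\le\sqrt{\epsilon_0}\big)\le2\|f_B\|^q+4(2\sqrt{\epsilon_0})^{q-1}\|f_\Delta\|^q .$$
On the complementary event we use $g=\E^{\Delta'}f_\Delta$, then \eqref{eta} and \eqref{Ub}:
\begin{align*}
\nu\big(|g|^q;\eta>\sqrt{\epsilon_0}\big)&\le\nu\big(|f_\Delta|^q;\eta>\sqrt{\epsilon_0}\big)\le\frac{\sqrt{\epsilon_0}}{|\Delta|}\nu(W_\Delta|f_\Delta|^q)\\
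&\le|\Delta|^{-1}\I(r^\Delta;f)+2M\sqrt{\epsilon_0}\,\|f_\Delta\|^q .
\end{align*}
The lemma follows for small $\epsilon_0$.
\end{proof}

We now iterate over scales, as in the two block method of \cite{Mar}.

\begin{proposition}\label{poincare}
If $\kappa_0$ is small enough, then $a_n\le Cn^{\gamma/2}$.
\end{proposition}
\begin{proof}
Fix an integer $m$ with $m^{\gamma/2}\ge17$. Let $n=2L$ and $\Delta_k=(z,z+kL]$ for $2\le k\le2m$. Read in decreasing order of $k$, the functions $\E^{\Delta_{k-1}}f-\E^{\Delta_k}f$, followed by $f_{\Delta_2}$, are martingale differences with sum $f_{\Delta_{2m}}$.

The inequality of von Bahr and Esseen \cite{BE} states that $\|\sum_kg_k\|^q\le2\sum_k\|g_k\|^q$ for martingale differences when $1\le q\le2$. Apply it, and then Lemma \ref{two} with $A=2m$ and $\epsilon=1/(32m)$. Summing over $z$ and using \eqref{translates}, we get for large $L$
$$\mathcal V_{mn}(f)\le4m\big(2\mathcal V_n(f)+4\epsilon\mathcal V_{mn}(f)+4\I(f)\big).$$
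Hence $a_{mn}\le16a_n+16$ for all large even $n$, and so $a_{mn}+16\le17(a_n+16)$. With Lemma \ref{fixed}, this proves the claim along a geometric sequence of lengths. For the other lengths use $\mathcal V_n\le4\mathcal V_{n'}$ for $n\le n'$.
\end{proof}

\section{(LSq) type inequality on intervals.}\label{s4}
In this section we prove Proposition \ref{block}. The first lemma is a form of Rothaus' inequality \cite{Ro}; see \cite{BZ} for $q<2$.

\begin{lemma}\label{rothaus}
There is $K_q\ge1$ such that, for every probability measure $P$, bounded $g$ and real $a$,
$$\Ent_P|a+g|^q\le K_q\big(\Ent_P|g|^q+P|g|^q\big).$$
\end{lemma}
\begin{proof}
We may assume $P|g|^q=1$ and $a\ge0$. Use $\Ent_Ph\le P(h\log(h/t)-h+t)$ with $h=|a+g|^q$ and $t=\max(1,a)^q$. If $a\le1$, the integrand is at most $C(1+|g|^q\log_+|g|^q)$.

If $a>1$, it equals $a^q\psi(g/a)$, where $\psi(s)=|1+s|^q\log|1+s|^q-|1+s|^q+1$. Since $\psi(s)=O(s^2)$ near $0$ and $q\le2$, we have $\psi(s)\le C|s|^q(1+\log_+|s|^q)$. So the integrand is at most $C|g|^q(1+\log_+|g|^q)$.

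In both cases we conclude with $P(|g|^q\log_+|g|^q)\le\Ent_P|g|^q+1$.
\end{proof}

\begin{lemma}\label{split}
Let an interval $\Delta$ be partitioned into intervals $B_1,\dots,B_m$, and let $Y=\sum_kY_{B_k}$. For bounded $h\ge0$,
$$\Ent_{\E^\Delta}h\le\sum_k\E^\Delta\Ent_{\E^{B_k}}h+(2M+7)\,\E^\Delta(Yh).$$
\end{lemma}
\begin{proof}
Fix the spins outside $\Delta$, assume $\E^\Delta h=1$, and put $\rho=h\E^\Delta$. Let $U$ be the sum of the $V_{ij}$ that join two different $B_k$, and let $U_k$ be the part of $U$ that involves $B_k$. Then $|U|\le Y$ and $|U_k|\le Y_{B_k}$. Deleting $U$ turns $\E^\Delta$ into a product measure $\pi=\otimes_k\pi_k$, and the modified system still satisfies (G).

Since $\KL(\E^\Delta|\pi)\ge0$, we have $\log\pi e^{-U}\le-\E^\Delta U$. Thus
$$\KL(\rho|\E^\Delta)\le\KL(\rho|\pi)+\rho U-\E^\Delta U .$$
Let $\rho_k$ be the conditional law of $x_{B_k}$ under $\rho$, given the other spins. Tensorisation of entropy gives $\KL(\rho|\pi)\le\sum_k\rho\KL(\rho_k|\pi_k)$. By Jensen's inequality,
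$$\KL(\rho_k|\pi_k)=\KL(\rho_k|\E^{B_k})-\rho_kU_k-\log\pi_ke^{-U_k}\le\KL(\rho_k|\E^{B_k})-\rho_kU_k+\pi_kU_k .$$

Lemma \ref{moments} and $w\ge1$ give $\pi_kY_{B_k}\le(M+2)Y_{B_k}$ pointwise. In $Y$, each $w_i$ with $i\in\Delta$ has coefficient at most $2$, and the remaining terms add up to $R_\Delta$. So the same lemma gives $\E^\Delta Y\le(M+3)Y$ pointwise. The terms containing $U$ or $U_k$ therefore add up to at most $(2M+7)\rho Y$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{block}.}}
Put $\mathcal L_B(f)=\cH_B(f_B)+\|f_B\|^q$. By Lemma \ref{rothaus}, $\cH_B(f+g)\le K_q\mathcal L_B(f)$ whenever $g$ does not depend on the spins in $B$. Let $b_n$ be the least constant with $\sum_z\mathcal L_{(z,z+n]}(f)\le b_nn\,\I(f)$ for all $\Lambda$ and $f\in\cA$.

In the notation of \eqref{tilt},
$$\Ent_{\E^{\{i\}}}|g|^q=\Ent_\mu|\tilde g|^q+\E^{\{i\}}\big(|g|^q(H^{\{i\}}+\log Z^{\{i\}})\big),$$
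and $H^{\{i\}}+\log Z^{\{i\}}\le CW_{\{i\}}$. Take $g=f_{\{i\}}$. Then \eqref{tilt}, \eqref{Ub}, \eqref{translates} and Lemma \ref{fixed} show that $b_1<\infty$.

Fix an integer $m\ge2$ with $m^{\gamma/2}\ge K_q$. Divide an interval $\Delta$ of $mn$ sites into intervals $B_1,\dots,B_m$ of $n$ sites. Lemma \ref{split} with $h=|f_\Delta|^q$, followed by \eqref{Ub} and \eqref{mass}, gives
$$\cH_\Delta(f_\Delta)\le K_q\sum_k\mathcal L_{B_k}(f)+C\sum_k\big(\I(t^{B_k};f)+s(n)\|f_\Delta\|^q\big).$$
Sum over translates and divide by $mn$. By \eqref{translates} and Proposition \ref{poincare},
$$b_{mn}\le K_qb_n+C\log(n+1)(1+a_{mn})\le m^{\gamma/2}b_n+Cn^{\gamma/2}\log(n+1).$$
Hence $b_{m^k}\le C(k+1)^2m^{k\gamma/2}\le Cm^{k\gamma}$. Since $\cH_B(f)\le K_q\mathcal L_B(f)$, the proposition holds for $n=m^k$. Monotonicity in $B$ gives it for all $n$.\qed

\section{Proof of Proposition \ref{sweep}.}\label{s5}
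The gain from averaging over the length of the block comes from a martingale estimate. For $q<2$ the entropy alone does not control small increments, so we add a second convex function.

\begin{lemma}\label{mart}
Let $\mathcal F_0\supset\dots\supset\mathcal F_N$ be $\sigma$-algebras in a probability space with measure $P$, with $\mathcal F_N$ trivial. Let $f$ be $\mathcal F_0$-measurable and bounded away from $0$ and $\infty$, and put $F_k=P(f^q|\mathcal F_k)^{1/q}$. Then, with $C=C(q)$,
$$\sum_{k=1}^NP|F_{k-1}-F_k|^q\le CN^{1-q/2}\big(\Ent_Pf^q+P|f-F_N|^q\big).$$
\end{lemma}
\begin{proof}
Assume $F_N=1$. Define a convex function $\Phi$ by $\Phi(1)=\Phi'(1)=0$ and
$$\Phi''(s)=s^{-1}+|s-1|^{q-2}\mathbf 1_{\{|s-1|\le1/2\}}.$$
The second summand contributes at most $C\min(|s-1|^q,|s-1|)\le C|s^{1/q}-1|^q$ to $\Phi(s)$. Hence $P\Phi(f^q)\le\Ent_Pf^q+CP|f-1|^q$.

For $a,b>0$ put $\mathcal D=\Phi(a^q)-\Phi(b^q)-\Phi'(b^q)(a^q-b^q)$ and $\sigma=|a-1|+|b-1|$. We claim that
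\begin{equation}\label{bregman}
(a-b)^2\le C\mathcal D\,\sigma^{2-q}.
\end{equation}
Let $m=\max(a,b)$, so that $|a^q-b^q|\ge m^{q-1}|a-b|$. If $\sigma\le1/5$, then $m\ge4/5$ and $\Phi''\ge(3\sigma)^{q-2}$ between $a^q$ and $b^q$, which gives \eqref{bregman}. If $\sigma>1/5$, then $m\le6\sigma$ and $\Phi''\ge m^{-q}$ on that segment. So $\mathcal D\ge\frac12m^{q-2}(a-b)^2$, which again gives \eqref{bregman}.

Let $\mathcal D_k,\sigma_k$ correspond to $(a,b)=(F_{k-1},F_k)$. By \eqref{bregman} and H\"older's inequality,
$$\sum_kP|F_{k-1}-F_k|^q\le C\Big(\sum_kP\mathcal D_k\Big)^{q/2}\Big(\sum_kP\sigma_k^q\Big)^{1-q/2}.$$
The first sum telescopes to $P\Phi(f^q)$. By the conditional Minkowski inequality, $P\sigma_k^q\le4P|f-1|^q$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{sweep}.}}
We may assume $\kappa_0\le1$, and we take $\ell$ so large that $\ell\tau(\ell)\le1$. Put $n=2\ell^2$. Fix $z$ and, until we sum over $z$, write $B_k$ for $B_k+z$. Let $F_k=T_{B_k}f$, with $B_0=\emptyset$ and $F_0=f$.

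For $j\in B_k$ we have $\nabla_jF_k=0$. For $j\in\Lambda\setminus B_k$, \eqref{diff} gives
$$\nabla_jF_k=F_k^{1-q}\,\E^{B_k}(f^{q-1}\nabla_jf)-\frac1qF_k^{1-q}\sum_{i\in B_k}\E^{B_k}\big((f^q-F_k^q)\nabla_jV_{ij}\big).$$
The first term has norm at most $\I_j(f)^{1/q}$, by H\"older's inequality.

If $|i-j|\le\ell$, then $i\notin B_{k-1}$, so $f$ may be replaced by $F_{k-1}$ in the $i$-th term of the sum. Accordingly put
$$(\varphi_{ij},\varrho_{ij})=\begin{cases}(F_{k-1},1)&\text{if }|i-j|\le\ell,\\(f,\ell)&\text{if }|i-j|>\ell,\end{cases}\qquad\xi_{ij}^q=\nu\big((w_i+w_j)|\varphi_{ij}-F_k|^q\big).$$
For $\varphi=\varphi_{ij}$ we have $\E^{B_k}\varphi^q=F_k^q$ and $|\varphi^q-F_k^q|\le q|\varphi-F_k|(\varphi+F_k)^{q-1}$. So H\"older's inequality and (G) give
$$\I_j(F_k)^{1/q}\le\I_j(f)^{1/q}+2\sum_{i\in B_k}J_{ij}\xi_{ij}.$$

Let $\alpha_{k,j}=\sum_{i\in B_k}\varrho_{ij}J_{ij}$. Then $\alpha_{k,j}\le1+\ell\tau(\ell)\le2$, and also $\alpha_{k,j}\le\ell\,t_j^{B_k}$. Apply H\"older's inequality to the last sum, with weight $1$ on the first term and weights $\varrho_{ij}J_{ij}$ on the others. We obtain
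\begin{equation}\label{onesite}
\I_j(F_k)\le(1+\alpha_{k,j})\I_j(f)+\zeta_{k,j},\qquad\zeta_{k,j}=12\sum_{i\in B_k}\varrho_{ij}^{1-q}J_{ij}\xi_{ij}^q .
\end{equation}
Set $\zeta_{k,j}=0$ if $j\notin\Lambda\setminus B_k$ or $k=0$, and let $\Gamma_k=\sum_j\zeta_{k,j}$. Then $\Gamma_k$ is finite, and
$$\Gamma_k\le12\,\nu\big(Y_{B_k}|F_{k-1}-F_k|^q\big)+12\,\ell^{1-q}\nu\big(Y_{B_k}|f-F_k|^q\big).$$

We bound both terms by \eqref{Ua}. The gradients that appear are controlled by \eqref{onesite} itself:
$$\I_j(F_{k-1}-F_k)+\I_j(f-F_k)\le20\,\I_j(f)+2\zeta_{k-1,j}+4\zeta_{k,j}.$$
Since $t^{B_k}\le1$ and $G$ has column sums at most $2$,
\begin{align*}
\Gamma_k\le{}&12\delta\big(20\,\I(t^{B_k};f)+4\Gamma_{k-1}+8\Gamma_k\big)\\
&+48Ms(n)\big(\|F_{k-1}-F_k\|^q+\ell^{1-q}\|f-F_k\|^q\big).
\end{align*}
Sum over $1\le k\le\ell$. Because $\Gamma_0=0$ and $144\delta<1/2$, the terms $\Gamma$ on the right are absorbed by the left hand side.

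By Minkowski's inequality, $\|f-F_k\|\le2\|f_{B_k}\|\le4\|f_{B_\ell}\|$. Lemma \ref{mart}, applied to $P=\E^{B_\ell}$, bounds $\sum_k\|F_{k-1}-F_k\|^q$. As $1-q/2\le2-q$, we arrive at
$$\sum_{k=1}^\ell\Gamma_k\le C\sum_{k=1}^\ell\I(t^{B_k};f)+Cs(n)\,\ell^{2-q}\big(\cH_{B_\ell}(f)+\|f_{B_\ell}\|^q\big).$$
Now sum over $z$. By \eqref{translates} and Proposition \ref{block},
$$\sum_{z,k}\Gamma_k\le C\big(\ell+\ell^{4-q+2\gamma}\big)\log\ell\cdot\I(f),\qquad4-q+2\gamma=3-\tfrac{q-1}2 .$$
Moreover,
$$\sum_{z,k}\sum_{j\notin B_k}\alpha_{k,j}\I_j(f)\le2\ell^2s(n)\,\I(f),\qquad\sum_{z,k}\sum_{j\in B_k}\I_j(f)=\sum_{k=1}^\ell2k\ell\,\I(f)\ge\ell^3\I(f).$$
Inserting these bounds in \eqref{onesite} gives
$$\sum_{z,k}\big(\I(F_k)-\I(f)\big)\le\big(-\ell^3+o(\ell^3)\big)\I(f),$$
uniformly in $\Lambda$ and $f$. The proposition follows for large $\ell$.\qed

\section{Proof of Proposition \ref{infinite}.}
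In this section $\E^B$ denotes the original specification, without frozen spins.

\medskip
\noindent\textit{Existence.} By Lemma \ref{moments}, $\nu_\Lambda w_i\le M$. So the family $(\nu_\Lambda)$ is tight, and each limit point $\nu$ satisfies $\nu w_i\le M$.

Fix a finite interval $B$ and a bounded continuous $f$ depending on finitely many spins. For $r\ge|B|$, let $H^B_r$ and $\E^B_r$ be obtained by deleting the potentials with $|i-j|>r$. Then $\E_r^Bf$ is bounded and continuous, and depends on finitely many spins. By Pinsker's inequality, the square of the total variation distance between $\E^B$ and $\E^B_r$ is at most
$$\KL(\E^B|\E^B_r)+\KL(\E^B_r|\E^B)\le(\E^B+\E_r^B)|H^B-H_r^B| .$$
By (G) and Lemma \ref{moments}, the mean of the right hand side under $\nu$ or any $\nu_\Lambda$ is at most $C_B\tau(r)$, which tends to zero. So the identity $\nu_\Lambda\E^Bf=\nu_\Lambda f$, valid for $\Lambda\supset B$, passes to the limit. Thus $\nu$ is a Gibbs measure.

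\medskip
\noindent\textit{Uniqueness.} Let $P,P'$ be tempered Gibbs measures, so that $Pw_i,P'w_i\le M$. Apply Lemma \ref{swap} with $D=\Z$, $\Delta'=(-3L,3L]$ and $X=(-L,L]$.

With probability at least $7/8$ we have $\sum_{i\in\Delta'}v_i\le96ML$. On that event we apply Lemma \ref{cut} with $A=96M$ and $\epsilon=1/8$. With conditional probability at least $3/4$, it provides cut points $k_1\in(-2L,-L]$ and $k_2\in(L,2L]$ of $\Delta'$.

A bond is open with probability at most $2K_{ij}$, whose mean is at most $8MJ_{ij}$. So the probability that some bond from $(-2L,2L]$ to $\Z\setminus\Delta'$ is open is at most $32ML\tau(L)$. This is at most $1/8$ for large $L$, provided $\kappa_0\le1/(256M)$.

Hence an interval $(k_1,k_2]\supset X$ is isolated with probability at least $1/2$. Letting $L\to\infty$, we find $|P(F)-P'(F)|\le1/2$ for every event $F$.

Suppose that $P\ne P'$. Since $\E^B$ is a Markov kernel, $(P-P')^\pm\E^B\ge(P-P')^\pm$, and equality holds because the total masses agree. After normalisation, $(P-P')^+$ and $(P-P')^-$ are therefore mutually singular tempered Gibbs measures. This contradicts the bound just proved. Uniqueness and tightness give the convergence of $\nu_\Lambda$.\qed

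\section{Proof of Theorem \ref{sharp}.}
(i) We have $|\sigma|,|\nabla\sigma|\le1$. For small $\beta$, (G) holds with $w=1+d$ and $J_{ij}=\beta|i-j|^{-2}$, and then $\kappa=2\beta$. For any $\beta$, it holds with $J_{ij}=|i-j|^{-2}/4$ and $w=C_\beta+d$.

The map $(a,b,c)\mapsto(-a,-b,c)$ preserves $\mu$, so the law of $\sigma$ is even. We use two known results. The first is Wells' comparison theorem \cite[Theorem 3.1]{MSW}. For every compactly supported even one site law other than $\delta_0$, it provides $a>0$ such that the magnetisation of any finite ferromagnet with non-negative fields is at least that of the same ferromagnet with spins $\pm a$. The second is the theorem of Fr\"ohlich and Spencer \cite{FS}: the Ising model on $\Z$ with couplings $|i-j|^{-2}$ has positive spontaneous magnetisation at low temperature.

Choose constant boundary conditions $\omega^\pm$ with $\sigma=\pm a$. Let $B=[1,n]$ and $F=\sum_{i\in B}\sigma(x_i)$. For large $\beta$, these results give $m>0$ such that, for all $n$,
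\begin{equation}\label{magnet}
\E^{B,\omega^+}F=-\E^{B,\omega^-}F\ge mn .
\end{equation}

A change of boundary condition changes $H^B$ by at most $C\log n$, for $n\ge2$. Hence every Gibbs measure $\nu$ satisfies $\E^{B,\omega^\pm}\le n^{C}\nu$ on the spins in $B$. If $\nu$ satisfied (LSq), then \eqref{herbst} would give $\nu(|F-\nu F|>mn/2)\le2e^{-c''n}$ with $c''>0$. Both means in \eqref{magnet} would then be within $mn/2+o(1)$ of $\nu F$. This contradicts \eqref{magnet}. The use of concentration to exclude coexistence of phases is as in \cite{CMRU}.

\medskip
(ii) Let $V(x,y)=v(d(x))+v(d(y))$, where
$$v(r)=(1+r)^p\big(2+\sin(4p\log(1+r))\big).$$
Then $|v'|^q\le Cv$, so $V$ satisfies the stated growth condition. The Gibbs measure is the product of copies of $\pi\propto e^{-u(d)}dx$, where $u(r)=r^p+2v(r)$.

When $4p\log(1+r)$ is within $1/4$ of a point where the cosine equals $-1$, we have $u'(r)\le-(1+r)^{p-1}$. This happens on intervals $[R,(1+\epsilon)R]$, with $\epsilon>0$ fixed and $R$ arbitrarily large. Since $|D_r|=r^4|D_1|$, it follows that along these $R$
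$$\frac{\pi(d>R+1)}{\pi(R<d<R+1)}\to\infty .$$
For $f=\min(1,(d-R)_+)$ we have $\pi|\nabla f|^q\le\pi(R<d<R+1)$, whereas
$$\Ent_\pi f^q\ge\pi(d>R+1)\log\frac1{\pi f^q}-\pi(R<d<R+1).$$
Since $\pi f^q\to0$, (LSq) fails.

Finally, this potential satisfies the pointwise bounds in (G) with $J_{i,i\pm1}=1/2$ and $w=C(1+d^p)$. Here $\kappa=0$, and $\mu e^{\lambda'w}<\infty$ for small $\lambda'>0$.\qed

\section{Conclusion.}
Under (H1) and (G), the $q$ Log-Sobolev inequality passes from one Heisenberg spin to the infinite chain as soon as $\limsup n\tau(n)$ is small. No hypothesis is needed on the marginals of the Gibbs measure or on the Log-Sobolev constants of the conditional measures.

For potentials dominated by functions with all exponential moments, this covers every temperature when the couplings decay faster than the inverse square of the distance. Theorem \ref{sharp} shows that the inverse square is the borderline. We have not tried to optimise $\lambda$ or $\kappa_0$.

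\end{document}
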